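# The Speed Limit of Compressed Motion Sensing with Euclidean Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compressed motion sensing reconstructs moving particles from two tomographic frames by one linear program. Its recovery guarantee lets the cost matrix depend on the unknown motion. We determine what a fixed power of the Euclidean distance can achieve instead. Suppose that $d^\sigma$ uniformly random particles, $0<\sigma<2$, are moved by a permutation of the grid $[d]^3$ with typical displacement $d^\rho$, and are observed through three unperturbed axis-parallel projections. For every $\rho$, we find the supremum of the exponents $\sigma$ at which the program recovers almost all tracks of some such motion. It is piecewise linear with four pieces, and it attains the known-motion exponent $9/5$ only at $\rho=1/10$. The motion at this peak is built from Behrend's construction. The speed limit holds because the measurements of every faster motion are also explained by a slow fractional one.

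## 1 Introduction

**Overview, Motivation.** Let $\Omega=[d]^3$ and $n=d^3$. Particles occupy a uniformly random $s$-subset $S\subset\Omega$ and are displaced by a *motion*, that is, a permutation $P$ of $\Omega$. Before and after the motion, a sensor counts the particles on every axis-parallel line.

Let $\pi_k$ delete the $k$th coordinate. A *track* $(u,v)\in\Omega^2$ has six *rays*,
$$\ell_k(u,v)=\pi_ku,\qquad \ell_{k+3}(u,v)=\pi_kv,\qquad k\in[3].$$
Rays of different types are regarded as different. A *plan* is a nonnegative function on tracks. The true plan $D^\circ$ is the indicator of $\{(u,Pu):u\in S\}$, and a plan is *feasible* if it puts the same mass on every ray as $D^\circ$. Dalitz, Petra and Schnörr [6, Eq. (25)] minimize a linear cost over the feasible plans. We study their program in the form
$$\min_D\ \sum_{u,v}|u-v|^pD(u,v)\quad\text{subject to}\quad D\text{ feasible},\tag{1}$$
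with fixed $p>0$.

The critical sparsity of [6, Eqs. (16), (18)] has order $d^{9/5}$, against $d^{3/2}$ for a single frame [11]. However, the joint guarantee [6, Cor. 1] chooses the cost matrix after the motion is given. It does not cover the Euclidean distances used in the experiments of [6]. This leaves three **questions**:

1. Can a cost that knows nothing about $P$ reach the exponent $9/5$?
2. How large must the displacements be, and how large may they be?
3. Can every correspondence be recovered, or only almost every one?

**Main Result.** Throughout, $d\to\infty$ and $P=P_d$. A motion has *speed* $\rho\in[0,1]$ if, for every $\varepsilon>0$, all but $o(n)$ cells satisfy $d^{\rho-\varepsilon}\le 1+|Pu-u|\le d^{\rho+\varepsilon}$. Let $\mathrm{err}$ be the maximum of $\|D-D^\circ\|_1/s$ over the minimizers of (1). The motion is *recovered* if $\mathrm{err}\to0$ in probability. Define
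$$\sigma^*(\rho)=\begin{cases}3/2+3\rho,&0\le\rho\le 1/10,\\ 2-2\rho,&1/10\le\rho\le1/7,\\ (9-3\rho)/5,&1/7\le\rho\le1/2,\\ 3-3\rho,&1/2\le\rho\le1.\end{cases}$$

**Theorem 1.** *Fix $p>0$, $\rho\in[0,1]$ and $\sigma\in(0,2)$, and let $s=\lfloor d^\sigma\rfloor$.*

*(a) If $\sigma<\sigma^*(\rho)$, then some motion of speed $\rho$ is recovered.*

*(b) If $\sigma>\sigma^*(\rho)$, then no motion of speed $\rho$ is recovered. If also $\rho\ge1/10$, then with high probability every minimizer satisfies $\sum\min(D,D^\circ)=o(s)$.*

At the peak, an explicit motion is recovered for $s\le d^{9/5}\exp(-C\sqrt{\log d})$ (Corollary 1). An exponent above $3/2$ is possible precisely when $0<\rho<1/2$. The allowance of $o(s)$ errors is necessary for $p\le1$: no motion is then recovered exactly when $d^{3/2}\ll s\le d^2$ (Proposition 3).

The main difficulty is part (b) for $1/10<\rho<1/2$. The motion is fixed and arbitrary, and the measurements may well determine $S$. We therefore have to construct a cheaper plan that fits all six projections exactly (Theorem 2).

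**Related Work.** The static average case analysis is due to Petra and Schnörr [11], and the approach of [6] is developed further in the thesis [4]. Alpers and Gritzmann [2] study the complexity of tomographic tracking. Holler, Schlüter and Wirth [9] give recovery conditions for moving point sources in terms of ghost particles. Elsinga et al. [7] explain how ghosts that persist in both frames bias measured velocities. We know of no earlier sparsity threshold for (1).

Our code uses Behrend's sphere argument [3] in the manner of Ruzsa and Szemerédi [12] and of Chandra, Furst and Lipton [5]. The bound $\sigma\le3-3\rho$ follows from classical matching estimates [8,13].

The closest methods to Theorem 2 are those of Joos and Smith [10] and Tran [14], who correct nearly regular weights to fractional clique decompositions of random hypergraphs. We share that strategy. Here, however, the projections are coupled through an arbitrary permutation, and confining tracks to small blocks creates linear constraints that the data violate. We overcome the latter with a dyadic flow in the style of Ajtai, Komlós and Tusnády [1].

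**Notation.** An event holds *w.h.p.* if its probability is $1-o(1)$, and *w.o.p.* if it is $1-O(d^{-C})$ for every $C$. A quantity is *small* if it is $O(d^{-c})$ for a constant $c>0$. For operators, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are the induced norms.

For nonempty $I\subset[6]$, let $\alpha_I$ count the axes $i$ for which the rays of types $I$ reveal at least one of $u_i,v_i$. Let $\beta_I$ count those for which they reveal both. The possible values are as follows.

**Table 1.**

| size of $I$ | 1 | 2 | 3 | 4 | 5, 6 |
|---|---|---|---|---|---|
| $(\alpha_I,\beta_I)$ | (2,0) | (3,0), (2,2), (3,1) | (3,0), (3,2) | (3,2), (3,3) | (3,3) |

## 2 Sparse Recovery Guarantees

This section proves Theorem 1(a). Suppose that $|Pu-u|\le r$ for all $u$, and let $R\ge r$. The rays of a particle are those of its true track. A *ghost* is a track of length at most $R$ which is not true, but each of whose rays belongs to some particle.

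**Lemma 1.** *Suppose every ghost shares a ray with a particle of $S'\subset S$. Then*
$$\mathbb E\,\mathrm{err}=O\big((r/R)^p+\mathbb E|S'|/s+s/d^2\big).$$

*Proof.* Let $S''$ consist of the particles that share a ray with another particle, so that $\mathbb E|S''|\le6s^2/d^2$. Let $D$ be a minimizer. Its cost is at most $sr^p$, so tracks longer than $R$ carry mass at most $s(r/R)^p$. No particle outside $S'\cup S''$ uses a ray of $S'\cup S''$. Hence the tracks through these rays carry mass at most $6|S'\cup S''|$.

Any remaining track with $D>0$ is short, has only occupied rays, and is not a ghost. It is therefore true. Its rays have mass one, so $D\le D^\circ$ on it. Both plans have mass $s$, and the claim follows from $\|D-D^\circ\|_1=2\sum(D-D^\circ)^+$. □

**A Coded Motion.** Each component of a displacement is seen in two projections. We choose the displacements so that this redundancy exposes almost all ghosts.

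For integers $m\ge2$ and $q\ge1$, put
$$\Lambda=[m]^q\times[m]^q,\qquad t=(2m)^q(qm^2)^3.$$
For $\lambda\in\Lambda^3$ with entries $\lambda_i=(g_i,h_i)$, and with indices modulo 3, define
$$\operatorname{tag}(\lambda)=\big(|g_j-h_{j+1}|^2\big)_{j\in[3]},\qquad c_i(\lambda)=\big(g_{i+1}+h_{i+2},\ \operatorname{tag}(\lambda)\big).$$
Each $c_i$ takes at most $t$ values, which we identify with distinct integers in $(t,2t]$.

**Lemma 2.** *For $k\in[3]$, let $\lambda^k\in\Lambda^3$ differ from $\lambda$ at most in entry $k$. If $c_i(\lambda^{i+1})=c_i(\lambda^{i+2})$ for all $i$, then $\lambda^1=\lambda^2=\lambda^3=\lambda$.*

*Proof.* Write entry $k$ of $\lambda^k$ as $(g_k+\gamma_k,h_k+\eta_k)$. The hypothesis gives $\gamma_k=\eta_{k+1}$ and shows that the three tags agree. Put $X=g_k-h_{k+1}$. The $k$th tag entries of $\lambda^k,\lambda^{k+1},\lambda^{k+2}$ are $|X+\gamma_k|^2$, $|X-\gamma_k|^2$ and $|X|^2$. The parallelogram law forces $\gamma_k=0$. □

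Assume $|\Lambda|\le d$. Cut $[d]$ into $|\Lambda|$ intervals whose lengths differ by at most one, and label them bijectively by $\Lambda$. This divides $\Omega$ into boxes labelled by $\Lambda^3$.

Cut side $i$ of the box $\lambda$ into consecutive segments of length $2c_i(\lambda)$ and a shorter remainder. Exchange the two halves of each segment by translation, and fix the remainder. On this box, the *coded motion* $P$ is the product of the three involutions.

A cell $u$ is *regular* if none of its coordinates lies in a remainder. In that case $|(Pu-u)_i|=c_i(\lambda)$ for all $i$. The irregular cells form a fraction $O(t|\Lambda|/d)$, and every displacement is at most $r=4t$.

**Proposition 1.** *For the coded motion and every $L\ge1$,*
$$\mathbb E\,\mathrm{err}=O\Big(L^{-p}+\frac{t|\Lambda|}{d}+\frac{L^2t^2s}{d^2}+\frac{s^2}{d^3|\Lambda|^3}\Big).\tag{2}$$

*Proof.* Take $R=Lr$. Let $S'$ consist of

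1. the particles in irregular cells;
2. the particles $w$ with $|\pi_kw-\pi_kw'|\le2R$ for some $k$ and some other particle $w'$;
3. the members of triples of distinct particles $w^1,w^2,w^3$ in one box such that some cell $u$ satisfies $\pi_kw^k=\pi_ku$ for all $k$.

There are $O(nd^3/|\Lambda|^3)$ possible triples in item 3, each present with probability at most $(s/n)^3$. Thus the last three terms of (2) bound $\mathbb E|S'|/s$.

Suppose a ghost $(u,v)$ shares no ray with $S'$. For each $k$, choose particles $w^k,\tilde w^k\notin S'$ with $\pi_kw^k=\pi_ku$ and $\pi_kP\tilde w^k=\pi_kv$. Then $|\pi_kw^k-\pi_k\tilde w^k|\le R+r$, so $w^k=\tilde w^k$ by item 2.

By regularity, the label $\lambda^k$ of the box of $w^k$ satisfies $c_i(\lambda^k)=|v_i-u_i|$ for $i\ne k$. Lemma 2 places all three particles in the box of $u$. By item 3, two of them coincide. Two projections determine a cell, so this particle has the track $(u,v)$, a contradiction. Lemma 1 now applies. □

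**Corollary 1.** *For $0\le\rho\le1/7$, a coded motion of speed $\rho$ is recovered whenever $s\le d^{\sigma^*(\rho)}\exp(-C\sqrt{\log d})$, where $C$ is an absolute constant.*

*Proof.* Take $q=\lceil\sqrt{\log d}\,\rceil$, $m=\lfloor d^{\rho/q}\rfloor+1$ and $L=\log d$. Then $t/d^\rho$ and $|\Lambda|/d^{2\rho}$ lie between $1$ and $\exp(O(\sqrt{\log d}))$. In this range $\sigma^*(\rho)=\min\{2-2\rho,\ 3/2+3\rho\}$, so every term of (2) tends to zero. □

**Faster Motions.** For larger speeds a first moment estimate suffices.

**Proposition 2.** *Theorem 1(a) holds for $1/7\le\rho<1$.*

*Proof.* Divide $\Omega$ into a grid of boxes with sides $\Theta(d^\rho)$, and permute each box uniformly and independently. Take $r=\Theta(d^\rho)$ and $R=r\log d$. There are $d^{3+3\rho+o(1)}$ tracks of length at most $R$.

Assigning a particle to each ray of a ghost partitions $[6]$ into $j\ge2$ classes $I$. At most $O(d^{3+3\rho-\alpha_I-\beta_I\rho})$ tracks within boxes have prescribed rays of types $I$. Any $j$ such tracks with distinct starting cells are all true with probability $O((s/d^{3+3\rho})^j)$. Hence the expected number of ghosts with this partition is at most $d^{\xi+o(1)}$, where
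$$\xi=3+3\rho-\sum_I(\alpha_I+\beta_I\rho-\sigma).$$
We claim that
$$\alpha_I+\beta_I\rho-\sigma^*\ge\tfrac{|I|}{6}(3+3\rho-\sigma^*).$$
By piecewise linearity it suffices to check $\rho=1/7,\ 1/2,\ 1$. There the claim reads
$$7\alpha_I+\beta_I\ge12+2|I|,\qquad2\alpha_I+\beta_I\ge3+|I|,\qquad\alpha_I+\beta_I\ge|I|,$$
and Table 1 verifies all three. Summing over the classes gives $\xi\le\sigma-(j-1)(\sigma^*-\sigma)<\sigma$.

Apply Lemma 1 with one particle per ghost. Averaged over $P$, we get $\mathbb E\,\mathrm{err}=o(1)$. The expected number of cells displaced by less than $d^\rho/\log d$ is $o(n)$. Markov's inequality gives a fixed $P$ with both properties. □

Since $\sigma^*(1)=0$, this completes Theorem 1(a).

## 3 Slow Explanations of Fast Motions

In this section the particles $u_1,\dots,u_s$ are drawn independently and uniformly, and $D^\circ$ counts their tracks with multiplicity. Section 4 returns to random subsets.

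**Theorem 2.** *Let $s=\lfloor d^\sigma\rfloor$, where $0<\tau<1$ and*
$$\max\{3/2,\ 2-2\tau,\ (9-3\tau)/5\}<\sigma<2.\tag{3}$$
*For every motion $P$, w.o.p. there is a feasible plan all of whose tracks have length $O(d^\tau)$. The bounds are uniform in $P$.*

We use the matrix Bernstein inequality [15, Thm. 1.6]. Let $X_i$ be independent centred $d_1\times d_2$ matrices with $\|X_i\|_2\le b$. If $\sum\mathbb EX_iX_i^\top$ and $\sum\mathbb EX_i^\top X_i$ have norm at most $v$, then
$$\Pr\Big[\big\|\textstyle\sum X_i\big\|_2\ge y\Big]\le(d_1+d_2)\exp\Big(-\frac{y^2}{2v+2by/3}\Big).$$
In polynomial dimension the sum therefore has norm at most $(\sqrt v+b)\log^2d$ w.o.p. Centring the summands at most doubles $b$ and does not increase $v$.

**Initial Weights.** Choose a power of two $N=\Theta(d^{1-\tau})$. By (3), $(N^2+d)/s$ is small. Cut $[d]$ into $N$ *fine intervals* whose lengths differ by at most one. Products of three fine intervals are *boxes*.

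We use two coarser partitions, indexed by $e\in\{0,1\}$. Partition $0$ merges the fine intervals $2j-1$ and $2j$. Partition $1$ merges $2j$ and $2j+1$, leaving the first and last alone. Products of three intervals of partition $e$ are *$e$-blocks*.

Fix $e$. Let $U$ be uniform on $\Omega$, and let $V$ be uniform on the $e$-block containing $U$. Let $\kappa_I$ be the density of $(\ell_k(U,V))_{k\in I}$ with respect to the uniform distribution. Then $\kappa_{\{k\}}=1$ and $\kappa_I=O(d^{2|I|-\alpha_I-\beta_I\tau})$. For $|I|=2,\dots,6$, Table 1 bounds this exponent by
$$\max\{1,2-2\tau\},\quad3,\quad5-2\tau,\quad7-3\tau,\quad9-3\tau.$$
Each is below $(|I|-1)\sigma$ by (3). For the fourth, use $7-3\tau<5\sigma-2<4\sigma$. Thus
$$\|\kappa_I\|_\infty/s^{|I|-1}\ \text{ is small whenever }|I|\ge2.\tag{4}$$

Put $a_{k,i}=\ell_k(u_i,Pu_i)$. Since $P$ is a permutation, each $a_{k,i}$ is uniform on $[d]^2$. For tuples $\mathbf i=(i_1,\dots,i_6)$ of distinct indices, and for functions $\zeta$ on these tuples, define
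$$\nu_e(\mathbf i)=\frac{\kappa_{[6]}(a_{1,i_1},\dots,a_{6,i_6})}{(s-1)\cdots(s-5)},\qquad(\mathcal A\zeta)(k,i)=\sum_{\mathbf i:\,i_k=i}\zeta(\mathbf i).$$
If $\nu_e(\mathbf i)>0$, then the six rays belong to a unique track inside an $e$-block. It therefore suffices to find $\zeta_0,\zeta_1\ge0$ with
$$\operatorname{supp}\zeta_e\subset\operatorname{supp}\nu_e,\qquad\mathcal A(\zeta_0+\zeta_1)=\mathbb 1.\tag{5}$$
Placing these weights on the corresponding tracks gives the required plan.

Let $H=\mathcal A\operatorname{diag}(\nu_e)\mathcal A^\top$. Let $K$ be the $6s\times6s$ matrix whose entry at $((k,i),(l,j))$ is $\kappa_{\{k,l\}}(a_{k,i},a_{l,j})/s$ for $k\ne l$, and zero for $k=l$.

**Lemma 3.** *W.o.p., $\|\mathcal A\nu_e-\mathbb 1\|_\infty$ and $\|H-\mathrm{Id}-K\|_2$ are small.*

*Proof.* We use the standard device of decoupling by random groups. First fix disjoint $G_1,\dots,G_6\subset[s]$ of size $\bar s=\lfloor s/6\rfloor$. The six samples $(a_{k,i})_{i\in G_k}$ are independent, whatever $P$ is. For $\emptyset\ne I\subset J\subset[6]$ and $a\in([d]^2)^I$, set
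$$Z_{I,J}(a)=\bar s^{\,1-|J|}\sum_{i_j\in G_j,\ j\in J\setminus I}\kappa_J\big(a,(a_{j,i_j})_{j\in J\setminus I}\big).$$
For $j\in J\setminus I$ we have
$$Z_{I,J}(a)=\sum_{i\in G_j}Z_{I\cup\{j\},J}(a,a_{j,i}).\tag{6}$$
Given the other five samples, the summands are independent and nonnegative, with total mean $Z_{I,J\setminus\{j\}}(a)$.

We claim that w.o.p., uniformly in $a$, the value $Z_{I,J}$ is small if $|I|\ge2$, and $Z_{I,J}-1$ is small if $|I|=1$. For $I=J$ this follows from (4) and $\kappa_{\{k\}}=1$. Now induct on $|J\setminus I|$. The functions $Z_{I\cup\{j\},J}$ and $Z_{I,J\setminus\{j\}}$ do not involve sample $j$. By induction, the summands in (6) are small and their total mean is $O(1)$, so the variance is small. Bernstein's inequality and a union bound over $a$ show that the deviation from the mean is small. This proves the claim.

Next fix $k\ne l$. For $J\supset\{k,l\}$, let
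$$M_J=\big(Z_{\{k,l\},J}(a_{k,i},a_{l,i'})\big)_{i\in G_k,\,i'\in G_l}.$$
For $j\in J\setminus\{k,l\}$, equation (6) writes $M_J$ as a sum of conditionally independent nonnegative matrices $Y_i$, $i\in G_j$, with total mean $M_{J\setminus\{j\}}$.

The row and column sums of $Y_i$ are values of $Z_{\{k,j\},J}$ and $Z_{\{l,j\},J}$, so they are small. Those of $M_{J\setminus\{j\}}$ are values of $Z_{\{k\},J\setminus\{j\}}$ and $Z_{\{l\},J\setminus\{j\}}$, so they are at most 2. It follows that $\|Y_i\|_2$ is small. The symmetric nonnegative matrices $\sum\mathbb EY_iY_i^\top$ and $\sum\mathbb EY_i^\top Y_i$ have small row sums, hence small norm. Four applications of Bernstein's inequality show that $\|M_{[6]}-M_{\{k,l\}}\|_2$ is small w.o.p.

Finally, average over all choices of the groups, padding with zeros. All errors are deterministically at most $d^{O(1)}$. By Markov's inequality their averages are therefore small w.o.p. After multiplication by $s/\bar s$:

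- the average of $1_{i\in G_k}\big(Z_{\{k\},[6]}(a_{k,i})-1\big)$ is $(\mathcal A\nu_e)(k,i)-1$;
- the average of $M_{[6]}$ is the block $H_{kl}$;
- the average of $M_{\{k,l\}}$ is $\frac s{s-1}K_{kl}$ with its diagonal removed.

The entries of $K$ are small by (4), so the last matrix differs from $K_{kl}$ by a matrix of small norm. The blocks $H_{kk}$ are diagonal, with entries $(\mathcal A\nu_e)(k,i)$. Both assertions follow. □

**Exact Correction.** To preserve nonnegativity we need inverses in the maximum norm. The following observation provides them. A related estimate appears in [14].

**Lemma 4.** *Let $E$ be a linear operator on a space of functions on $d^{O(1)}$ points. If $\|E\|_2$ is small and $\|E\|_\infty=O(1)$, then $\|(\mathrm{Id}-E)^{-1}\|_\infty=O(1)$.*

*Proof.* For suitable constants, $\|E^j\|_\infty\le\min\{C^j,d^{C-cj}\}$. In the Neumann series, use the first bound for $j\le2C/c$ and the second for all other $j$. □

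Give $[d]^2$ the uniform probability measure. Let $W\subset L^2([d]^2)$ be spanned by the functions of one coordinate and the functions that are constant on products of two fine intervals. If $Q$ averages over fine intervals and $Q_0$ over $[d]$, then the orthogonal projection onto $W$ is
$$\Pi=Q\otimes Q+(\mathrm{Id}-Q)\otimes Q_0+Q_0\otimes(\mathrm{Id}-Q).$$
Give $\mathbb R^{6s}$ the inner product $\frac1s\sum z(k,i)z'(k,i)$. Define $\Phi:W^6\to\mathbb R^{6s}$ by $(\Phi f)(k,i)=f_k(a_{k,i})$. Then
$$(\Phi^*z)_k=\frac1s\sum_iz(k,i)\varphi_{a_{k,i}},\qquad\varphi_a=\Pi(d^2\delta_a),\qquad\|\varphi_a\|_2^2=O(N^2+d).$$
On each copy of $W$, the operator $\Phi^*\Phi$ is a sum of independent positive rank-one operators of small norm, with total mean $\mathrm{Id}$. Hence $\|\Phi^*\Phi-\mathrm{Id}\|_2$ is small w.o.p.

Moreover, $\Pi$ is a signed sum of five operators that average over rows, columns, strips, or products of fine intervals. W.o.p., each such set contains at most twice its expected number of rays of each type. Thus $\|\Phi^*\|_\infty=O(1)$. By Lemma 4, w.o.p.
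$$\Psi:=\Phi(\Phi^*\Phi)^{-1}\quad\text{satisfies}\quad\Phi^*\Psi=\mathrm{Id},\qquad\|\Psi\|_\infty=O(1).\tag{7}$$

For $f\in L^2([d]^2)^6$, put $\Gamma f=\sum_kf_k(\ell_k(U,V))$, and let $\mathcal N_e=\ker\Gamma$.

**Lemma 5.** *We have $\mathcal N_e\subset W^6$. There is a constant $c_0>0$ such that w.o.p. the following holds. Every $z\perp\Phi\mathcal N_e$ with $\|z-\frac12\mathbb 1\|_\infty\le c_0$ equals $\mathcal A\zeta$ for some $\zeta\ge0$ supported on $\operatorname{supp}\nu_e$.*

*Proof.* The operator $\Gamma\Gamma^*$ is the sum of the six conditional expectations given $\ell_k(U,V)$. These projections commute. Indeed, the three pairs $(U_i,V_i)$ are independent, and on one axis, conditioning on $U_i$ and on $V_i$ in either order amounts to conditioning on their common interval. Hence $\Gamma^*\Gamma=:\mathrm{Id}+T$ has spectrum in $\{0,1,\dots,6\}$.

The diagonal blocks of $T$ vanish, and $T_{kl}$ has integral kernel $\kappa_{\{k,l\}}$. This kernel depends on its first argument only through one coordinate, or only through the fine intervals of both coordinates. So $T$ maps into $W^6$. Since $f=-Tf$ on $\mathcal N_e$, we get $\mathcal N_e\subset W^6$. By symmetry $T$ vanishes on the orthogonal complement of $W^6$, which gives $K=\Phi T\Phi^*$.

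The isometry $\tilde\Phi=\Phi(\Phi^*\Phi)^{-1/2}$ is at small distance from $\Phi$. The operator $\mathrm{Id}+\tilde\Phi T\tilde\Phi^*$ has spectrum in $\{0,\dots,6\}$ and nullity $\dim\mathcal N_e$. By Lemma 3 and Weyl's inequality, $H$ has exactly $\dim\mathcal N_e$ small eigenvalues, and the others are at small distance from $\{1,\dots,6\}$.

For $f\in\mathcal N_e$, the function $\mathcal A^\top\Phi f$ vanishes on $\operatorname{supp}\nu_e$, so $H\Phi f=0$. As $\Phi$ is injective, all the small eigenvalues are exactly zero, and $\ker H=\Phi\mathcal N_e$.

Restrict $H$ to $\mathcal V=(\Phi\mathcal N_e)^\perp$, and put
$$E=\prod_{j=1}^6(\mathrm{Id}-H/j)=\mathrm{Id}-H\chi(H),$$
where $\chi$ is a fixed polynomial. Then $\|E\|_2$ is small, and $\|H\|_\infty\le6\|\mathcal A\nu_e\|_\infty=O(1)$. By Lemma 4, $H^{-1}=\chi(H)(\mathrm{Id}-E)^{-1}$ has maximum norm $O(1)$ on $\mathcal V$.

Since $\mathcal A\nu_e=\frac16H\mathbb 1\in\mathcal V$, we may set
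$$\zeta=\operatorname{diag}(\nu_e)\Big(\tfrac12\mathbb 1+\mathcal A^\top H^{-1}\big(z-\tfrac12\mathcal A\nu_e\big)\Big).$$
Then $\mathcal A\zeta=z$. By Lemma 3 the bracket is positive if $c_0$ is a sufficiently small constant. □

**Splitting the Measurements.** In general $\mathbb 1$ is not orthogonal to $\Phi\mathcal N_e$, because the projection of a block receives different numbers of particles in the two frames. The second partition lets mass cross block boundaries.

**Lemma 6.** *W.o.p., $\mathbb 1=z_0+z_1$ with $z_e\perp\Phi\mathcal N_e$ and $\|z_e-\frac12\mathbb 1\|_\infty$ small.*

*Proof.* Let $f\in\mathcal N_e$, and put $h(u)=\sum_{k\le3}f_k(\pi_ku)$. The equation $\Gamma f=0$ says that $h$ is constant on $e$-blocks and that $\sum_{k\le3}f_{k+3}(\pi_kv)=-h(v)$. Hence
$$\langle\mathbb 1,\Phi f\rangle=\frac1s\sum_i\big(h(u_i)-h(Pu_i)\big).\tag{8}$$
We represent this functional by a flow between adjacent boxes.

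Identify the boxes with $[N]^3$, and let $\upsilon$ be the uniform measure on $[N]$. For $b\in[N]^3$ and $I\subset[3]$, let $\mu_{I,b}$ be the product measure with factors $\delta_{b_i}$ for $i\in I$ and $\upsilon$ otherwise. Since $h$ is a sum of functions of two coordinates, it is annihilated by $\bigotimes_i(\delta_{b_i}-\upsilon)$. Expanding this product gives
$$h(b)-\upsilon^{\otimes3}(h)=\sum_{|I|\in\{1,2\}}(-1)^{|I|}\big(\mu_{I,b}-\upsilon^{\otimes3}\big)(h).\tag{9}$$

We transport each $\mu_{I,b}$ to $\upsilon^{\otimes3}$ along the edges of $[N]^3$. If $I=\{i\}$, spread the mass along each line parallel to axis $i$. Every edge then carries at most $N^{-2}$.

If $|I|=2$, work in each of the $N$ layers parallel to the axes in $I$. For $j=1,\dots,\log_2N$, spread the mass of the layer from the dyadic square of side $2^{j-1}$ containing $(b_i)_{i\in I}$ to its parent square, first along rows and then along columns. Step $j$ puts $O(2^{-j}/N)$ on an edge, and uses only edges of the parent square. If $b$ is the box of a uniform cell, a given edge is used in step $j$ with probability $O(4^j/N^2)$.

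Let $F_b$ be the sum of these flows, with the signs of (9). On each edge it is bounded by $O(1/N)$, and its root mean square over the random box $b$ is $O(N^{-2}\log N)$. Writing $b(u)$ for the box of $u$, put
$$F=\frac1s\sum_i\big(F_{b(u_i)}-F_{b(Pu_i)}\big).$$
The summands are independent, and they are centred because $Pu_i$ is uniform. By Bernstein's inequality, w.o.p.
$$N^3\|F\|_\infty=O\big((N/\sqrt s+N^2/s)\log^3d\big),$$
which is small. Fix an orientation $(B,B')$ of each edge. By (8) and (9),
$$\langle\mathbb 1,\Phi f\rangle=\sum_{(B,B')}F(B,B')\big(h(B)-h(B')\big).\tag{10}$$

Let $\mathcal E_e$ be the set of edges joining different $e$-blocks. The sets $\mathcal E_0$ and $\mathcal E_1$ partition the edges. Define functions on $\Omega$ by
$$g_e=\sum_{(B,B')\in\mathcal E_e}F(B,B')\Big(\frac n{|B|}1_B-\frac n{|B'|}1_{B'}\Big),\qquad g=\tfrac12(g_1-g_0).$$
The function $g$ is small and constant on boxes. Put $\theta_k=\mathbb E[g(U)\mid\pi_kU]$ for $k\le3$, and $\theta_k=0$ for $k>3$. Then $\theta\in W^6$ and $\|\theta\|_\infty$ is small.

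For $f\in\mathcal N_e$, only edges in $\mathcal E_e$ have $h(B)\ne h(B')$. Therefore (10) gives
$$\langle\theta,f\rangle=\mathbb E[g(U)h(U)]=-\tfrac12(-1)^e\langle\mathbb 1,\Phi f\rangle.$$
By (7), the vectors $z_e=\frac12\mathbb 1+(-1)^e\Psi\theta$ have the required properties. □

*Proof of Theorem 2.* Apply Lemma 5 to the two vectors of Lemma 6. This gives (5). □

## 4 Limits of Joint Reconstruction and Motion Estimation

We return to a uniformly random $s$-subset $S$.

**Fast Motions.** *Proof of Theorem 1(b) for $\rho\ge1/10$.* We show that, for some $\tau<\rho$, the optimal value of (1) is $O(sd^{p\tau})$ w.h.p. This suffices. Indeed, fix $\tau<\tau'<\rho$. Every minimizer then has mass $o(s)$ on tracks longer than $d^{\tau'}$, while w.h.p. $D^\circ$ has mass $o(s)$ on all other tracks.

Suppose first that $\sigma>3/2$. Since $\sigma>\sigma^*(\rho)$, some $\tau<\rho$ satisfies (3). Independently of $S$, draw $s$ independent uniform cells. Relabel their distinct values by a uniformly random injection into $S$. The resulting $u_1,\dots,u_s$ are independent and uniform on $\Omega$, and given $S$, each $u_i$ is uniform on $S$.

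Let $\tilde D$ be a plan for this sample as in Theorem 2 if one exists, and the true plan of the sample otherwise. By linearity, $\mathbb E[\tilde D\mid S]$ is feasible for $S$. Its expected mass on tracks exceeding the length bound of Theorem 2 is $O(d^{-C})$ for every $C$. So its cost is $O(sd^{p\tau})$ w.h.p.

Now suppose that $\sigma\le3/2$. Then $\rho>1/2$, and we may choose $1-\sigma/3<\tau<\rho$. We use the matching theorem of [13] in the form [8, Thm. 1.1]: w.h.p., the empirical measure of $s$ independent uniform points in $(0,1)^3$ can be coupled with Lebesgue measure so that no mass moves farther than $O((\log s/s)^{1/3})$.

Scale by $d$ and round to cells. As $s^2\le n$, the cells are distinct with probability bounded away from zero. The conclusion therefore holds for uniform $s$-subsets, and so for both $S$ and $PS$. Composing the two couplings gives a feasible plan with tracks of length $O(d^\tau)$. □

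**Slow Motions.** *Proof of Theorem 1(b) for $\rho<1/10$.* Fix $\varepsilon>0$. Call $S$ *good* if $\mathrm{err}\le\varepsilon$ and at most $\varepsilon s$ particles move farther than $d^{\rho+\varepsilon}$. We count the good sets.

The measurements of the first frame take at most $\binom{d^2+s}{s}^3=d^{(6-3\sigma+o(1))s}$ values. Each projection of the second frame arises from that of the first by shifting its $s$ points, all but $\varepsilon s$ of them by at most $d^{\rho+\varepsilon}$. This leaves $d^{(2\rho+4\varepsilon+o(1))s}$ possibilities per projection.

Given all measurements, fix one minimizer. The set on which its first marginal exceeds $1/2$ differs from a good $S$ in at most $2\varepsilon s$ cells. This leaves at most $(n+1)^{2\varepsilon s}$ possibilities for $S$. Hence there are at most
$$d^{(6-3\sigma+6\rho+18\varepsilon+o(1))s}$$
good sets, out of $\binom ns\ge d^{(3-\sigma)s}$. Since $\sigma>3/2+3\rho$, their proportion tends to zero when $\varepsilon$ is small enough. The displacement condition holds w.h.p., so $\mathrm{err}>\varepsilon$ w.h.p. □

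**Exact Recovery.** It remains to answer the third question.

**Proposition 3.** *Let $0<p\le1$, $s\le d^2$ and $s/d^{3/2}\to\infty$. For every motion, w.h.p. $D^\circ$ is not the unique minimizer of (1).*

*Proof.* Suppose $P$ moves at least half of the cells. Its cycles then contain at least $n/6$ disjoint pairs $\{u,Pu\}$ with $Pu\ne u$. The expected number of these pairs inside $S$ tends to infinity, and the corresponding events are pairwise negatively correlated. By Chebyshev's inequality, w.h.p. $S$ contains such a pair. Replace the tracks $(u,Pu)$ and $(Pu,P^2u)$ by $(u,P^2u)$ and $(Pu,Pu)$. This gives a different feasible plan. Its cost is no larger, since $|\cdot|^p$ satisfies the triangle inequality.

Otherwise the set $X$ of fixed cells has more than $n/2$ elements, and w.h.p. $j=|S\cap X|\ge s/4$. Given $j$, the set $S\cap X$ is uniform among at least $(n/(2j))^j$ sets. Their projections take at most $(Cd^2/j)^{3j}$ values. So the proportion of these sets that are determined by their projections is at most $(2C^3d^3/j^2)^j=o(1)$. Replacing $S\cap X$ by another stationary set with the same projections preserves feasibility and cost. □

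## 5 Conclusion

We determined, for every speed, the best sparsity exponent at which program (1) recovers almost all tracks. A Euclidean cost reaches the exponent $9/5$ of [6], but only for displacements of size $d^{1/10+o(1)}$. The motion attaining it is designed for the purpose and does not model a physical flow. Our results concern the unperturbed three-dimensional sensor and permutations of the grid. They leave open the critical line $\sigma=\sigma^*(\rho)$ and the best exponent for exact recovery when $p>1$.

## References

1. Ajtai, M., Komlós, J., Tusnády, G.: On optimal matchings. Combinatorica **4**, 259–264 (1984)
2. Alpers, A., Gritzmann, P.: Dynamic discrete tomography. Inverse Probl. **34**, 034003 (2018)
3. Behrend, F.A.: On sets of integers which contain no three terms in arithmetical progression. Proc. Natl. Acad. Sci. USA **32**, 331–332 (1946)
4. Breckner (né Dalitz), R.: Compressed Motion Sensing and Dynamic Tomography. Dissertation, Heidelberg University
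5. Chandra, A.K., Furst, M.L., Lipton, R.J.: Multi-party protocols. In: STOC, pp. 94–99 (1983)
6. Dalitz, R., Petra, S., Schnörr, C.: Compressed motion sensing. In: SSVM 2017, LNCS 10302, pp. 602–613. Springer (2017)
7. Elsinga, G.E., Westerweel, J., Scarano, F., Novara, M.: On the velocity of ghost particles and the bias errors in Tomographic-PIV. Exp. Fluids **50**, 825–838 (2011)
8. García Trillos, N., Slepčev, D.: On the rate of convergence of empirical measures in ∞-transportation distance. Canad. J. Math. **67**, 1358–1383 (2015)
9. Holler, M., Schlüter, A., Wirth, B.: Dimension reduction, exact recovery, and error estimates for sparse reconstruction in phase space. arXiv:2112.09743
10. Joos, F., Smith, Z.: Fractional clique decompositions in random hypergraphs. arXiv:2609.29943 (2026)
11. Petra, S., Schnörr, C.: Average case recovery analysis of tomographic compressive sensing. Linear Algebra Appl. **441**, 168–198 (2014)
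12. Ruzsa, I.Z., Szemerédi, E.: Triple systems with no six points carrying three triangles. Colloq. Math. Soc. János Bolyai **18**, 939–945 (1978)
13. Shor, P.W., Yukich, J.E.: Minimax grid matching and empirical measures. Ann. Probab. **19**, 1338–1348 (1991)
14. Tran, T.: The threshold for fractional clique decompositions of random hypergraphs, via matrix scaling. arXiv:2610.00924 (2026)
15. Tropp, J.A.: User-friendly tail bounds for sums of random matrices. Found. Comput. Math. **12**, 389–434 (2012)
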